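# WHEN OLD-NODE SPECTRAL ENCODINGS CANNOT RECOVER: SHARP BOUNDS AT EVERY COUPLING AND A CLASSIFICATION OF THE STABLE FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem shows that the projector onto the $k$ lowest positive Laplacian modes fails to recover on the old nodes of a growing graph. It treats one encoder and one bridge of vanishing weight, and it assumes two spectral gaps. We remove each of these restrictions. For the same encoder, we prove a lower bound on the old-node discrepancy for every connected extension, with any number of bridges, any weights, and no gap hypothesis. The bound is sharp, and it converges to the known formula in the weak-bridge limit. We then consider all locally bounded spectral filters, allowing the filter to depend arbitrarily on the normalized Laplacian. Such a filter recovers along every weak bridge if and only if it is one fixed continuous function of the Laplacian. Its worst-case weak-bridge discrepancy lies between one third of and twice its distance from these functions, and both constants are optimal. In particular, no nonzero filter with a sublinear mode budget recovers, however its modes are selected or weighted.

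## 1 INTRODUCTION

Spectral positional encodings describe a node through eigenvectors of the whole graph. When new nodes arrive and the encoding is recomputed, the description of an old node can change although its neighborhood does not. Anonymous (2026) calls an encoding *weak-bridge extension stable* (WBES) if this change disappears as the edge attaching the new region loses its weight. The main theorem of that paper shows that the projector onto the $k$ lowest positive modes is not WBES, and computes its limiting discrepancy under gap assumptions.

That theorem leaves two questions open. Graphs usually grow through many edges of ordinary weight: does the discrepancy survive outside the limit? Encoders can also soften the cutoff, enlarge the budget, or learn which modes to keep: can any such rule restore recovery?

Theorem 1 answers the first question. It applies to every connected extension and every way of breaking eigenvalue ties. Each sufficiently slow mode of the added region forces one large eigenvalue in the old-node discrepancy matrix. The bounds on these eigenvalues can be approached simultaneously. Moreover, exact recovery can occur immediately beyond the threshold at which the first bound vanishes.

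Theorem 5 answers the second question for spectral filters. The earlier paper gives one filter that fails, the truncated projector, and one that recovers, the heat kernel. We determine all locally bounded filters that recover and prove a quantitative version with optimal constants. The proof uses the fact that a weak bridge mixes modes of equal eigenvalue on its two sides. The bridge mode of the earlier theorem is the instance at eigenvalue zero.

## 2 EXTENSIONS AND OLD-NODE DISCREPANCIES

### 2.1 Graphs and projectors

Graphs are finite, connected, undirected, and loopless, with positive edge weights and at least two nodes. For a graph $G$ on a set $V$ of $n_G$ nodes, let $A_G$ and $D_G$ be its adjacency and degree matrices, and put

$$L_G=I-D_G^{-1/2}A_GD_G^{-1/2},\qquad v_G=\operatorname{tr}D_G,\qquad q_G=D_G^{1/2}\mathbf 1/\sqrt{v_G}.$$

The positive eigenvalues of $L_G$ are $\mu_1(G)\le\mu_2(G)\le\cdots$. For $1\le k\le n_G-1$, let $\Pi_k^+(G)$ be the projector onto orthonormal eigenvectors for the first $k$ of them. Ties may be broken arbitrarily.

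An *extension* of $G$ is a graph $J$ on $V\sqcup W$, with $W\ne\emptyset$, that induces $G$ on $V$. Let $R_G$ denote restriction to $V$. Following Anonymous (2026), we study

$$\Gamma=\Pi_k^+(G)-R_G\Pi_k^+(J)R_G^\top,\qquad \Delta_k(G,J)=\|\Gamma\|_F/\sqrt k. \tag{1}$$

We write $\|\cdot\|_2$ for the operator norm, $\lambda_j^\downarrow$ for the $j$th largest eigenvalue, and $x_+=\max\{x,0\}$.

### 2.2 The known weak-bridge limit

Let $J_\varepsilon$ join a node $a$ of $G$ to a node $b$ of a disjoint graph $H$ by one edge of weight $\varepsilon$. Write $L_\varepsilon=L_{J_\varepsilon}$ and $L_0=L_G\oplus L_H$. Let $\beta_1\le\beta_2\le\cdots$ be the positive eigenvalues of $L_0$, with $\beta_i=0$ for $i\le0$. Define

$$\alpha=\frac{v_H}{v_G+v_H},\qquad s=\#\{i\ge1:\mu_i(H)<\beta_k\}.$$

Theorem 2 of Anonymous (2026) assumes $\beta_{k-1}<\beta_k$ and, if $k<n_G-1$, also $\mu_k(G)<\mu_{k+1}(G)$. Its conclusion is that, as $\varepsilon\to0^+$,

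$$R_G\Pi_k^+(J_\varepsilon)R_G^\top\to\Pi^+_{k-1-s}(G)+\alpha q_Gq_G^\top,\qquad k\Delta_k(G,J_\varepsilon)^2\to1+s+\alpha^2, \tag{2}$$

where $\Pi_0^+(G)=0$.

## 3 BUDGET COMPETITION AT ARBITRARY COUPLING

### 3.1 Slow modes of the added region displace old directions

Let $J$ be any extension of $G$, and let $c$ be the total weight of the edges between $V$ and $W$. Let $\nu_1\le\cdots\le\nu_{|W|}$ be the eigenvalues of the principal submatrix $L_J[W]$, that is, the Dirichlet eigenvalues of the added region. Put

$$\theta=\mu_{k+1}(J),\qquad \varphi=\frac c{v_G},\qquad \alpha_J=\frac{\operatorname{tr}D_J[W]}{v_J},\qquad \rho=\big\|L_J-(L_G\oplus L_J[W])\big\|_2 .$$

Thus $\theta$ is the first positive eigenvalue that the encoder discards. For $1\le j\le\ell:=\min\{k,|W|\}$, define

$$\sigma_j=\min\left\{\frac{\nu_j+\varphi}{\theta},\ \frac{\rho^2}{(\theta-\nu_j)_+^2}\right\}, \tag{3}$$

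where the second entry is $+\infty$ if $\nu_j\ge\theta$.

**Theorem 1 (Non-recovery at every coupling)** *For every graph $G$, extension $J$, budget $1\le k\le n_G-1$, and choice of tie-breaking,*

$$\lambda_j^\downarrow(\Gamma)\ge1-\sigma_j\quad(1\le j\le\ell),\qquad \lambda_{\min}(\Gamma)\le-\Big(\alpha_J-\frac\varphi\theta\Big). \tag{4}$$

*Consequently,*

$$k\Delta_k(G,J)^2\ \ge\ \sum_{j=1}^{\ell}(1-\sigma_j)_+^2+\Big(\alpha_J-\frac\varphi\theta\Big)_+^2. \tag{5}$$

**Proof sketch.** The vector $q_G$ and the first $j$ Dirichlet modes span a $(j+1)$-dimensional space orthogonal to the old encoding. If $\sigma_j$ is small, this space lies close to the bottom $k+1$ modes of $J$. Discarding the zero mode removes only one dimension. The old and new encodings have equal rank, so the $j$ directions gained force $j$ directions to be lost. Appendix A.1 gives the proof.

The following consequences can be evaluated without computing the spectrum of $J$.

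**Corollary 2 (Vanishing cuts and ordinary edges)** *Suppose $J$ is obtained from graphs $G$ and $H$ by adding $m$ edges between them, of total weight $c$.*

*(i) For fixed $G,H,k$, as $c\to0$ with any arrangement of these edges,*

$$k\Delta_k(G,J)^2\ge1+s+\alpha^2-O(c).$$

*(ii) If no degree grows by more than a factor $1+\eta$, then for every $c$,*

$$\|\Gamma\|_2\ge1-\frac{c\,(1/v_G+1/v_H)}{\max\{\beta_{k-m},\ \beta_k/(1+\eta)\}}.$$

Part (i) is obtained by taking a limit in (5). Under the hypotheses of (2), the right side of (5) therefore converges to the exact answer. Without those hypotheses, the same value remains an asymptotic lower bound.

Part (ii) covers unweighted growth. Suppose $\mu_1(G)$ and $\mu_1(H)$ are bounded below and degrees grow by a bounded factor. Then any cut with $o(\min\{v_G,v_H\})$ unit edges gives $\|\Gamma\|_2\ge1-o(1)$, uniformly in $k$. This is asymptotically the largest possible value, since $\|\Gamma\|_2\le1$.

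### 3.2 The bound and its threshold are sharp

In (2), every mode of $H$ below the cutoff contributes a full unit. In (5), a mode near the cutoff may contribute very little. At finite coupling this discount is necessary.

**Proposition 3 (Sharpness)** *Fix $k\ge1$.*

*(i) For any $0<t_1\le\cdots\le t_k<1$, there is a sequence of pairs $(G,J)$ along which, for all $j\le k$,*

$$\frac{\nu_j+\varphi}{\theta}\to t_j,\qquad\lambda_j^\downarrow(\Gamma)\to1-t_j,\qquad k\Delta_k^2\to\sum_{i=1}^k(1-t_i)^2.$$

*(ii) For any $\varepsilon,\xi>0$, there is a single-bridge extension of weight $\varepsilon$ with $(\nu_1+\varphi)/\theta<1+\xi$ and $\Delta_k=0$.*

Thus $\nu_1+\varphi<\theta$ rules out recovery, and this statement becomes false if $\theta$ is multiplied by any constant larger than one. The constructions are in Appendix A.2.

## 4 WHICH SPECTRAL FILTERS RECOVER

### 4.1 A weak bridge mixes shared eigenvalues

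We return to the single bridge of Section 2.2. Let $E_G(\lambda)$ be the projector onto $\ker(L_G-\lambda I)$, and let $d_a$ be the degree of $a$ in $G$. Put

$$p_G=\frac{\|E_G(\lambda)e_a\|^2}{d_a},\qquad u_G=\frac{E_G(\lambda)e_a}{\|E_G(\lambda)e_a\|}\quad\text{if }p_G>0.$$

Define $p_H,u_H$ in the same way at $b$. Vectors on one component are extended by zero. Let $\mathcal N_\lambda$ consist of the vectors in $\ker(L_0-\lambda I)$ that vanish at both $a$ and $b$.

**Proposition 4 (Mode splitting)** *We have $\mathcal N_\lambda\subseteq\ker(L_\varepsilon-\lambda I)$ for all $\varepsilon$. The modes orthogonal to $\mathcal N_\lambda$ whose eigenvalues tend to $\lambda$ can be chosen analytic near $\varepsilon=0$, and they behave as follows.*

*(a) If $p_G>0=p_H$, there is one such mode, and it tends to $u_G$.*

*(b) If $p_Gp_H>0$, there are two, with eigenvalues $\lambda_\pm(\varepsilon)=\lambda+\kappa_\pm\varepsilon+O(\varepsilon^2)$. Their limits lie in $\operatorname{span}(u_G,u_H)$ and have squared coefficients $\tau_\pm$ on $u_G$ and $\tau_\mp$ on $u_H$. Here*

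$$\kappa_\pm=\frac{(1-\lambda)(p_G+p_H)\pm\Omega}{2},\qquad \tau_\pm=\frac12\pm\frac{(1-\lambda)(p_G-p_H)}{2\Omega}, \tag{6}$$

*with $\Omega=\sqrt{(1-\lambda)^2(p_G-p_H)^2+4p_Gp_H}$. Moreover, $\kappa_+>0$ if $\lambda<2$, and $\kappa_-<0$ if $\lambda>0$.*

At $\lambda=0$ we have $p_G=1/v_G$ and $p_H=1/v_H$, so $\tau_+=\alpha$. This is the bridge term in (2).

The proposition also gives exact limits at ties that (2) excludes. Suppose $\lambda=\beta_{k-1}=\beta_k$ is simple in each of $G$ and $H$, and $p_Gp_H>0$. Then only the lower of the two modes fits within the budget, and

$$k\Delta_k(G,J_\varepsilon)^2\to1+s+\alpha^2+\tau_+^2. \tag{7}$$

Unlike (2), this limit can depend on the bridge endpoints. Appendix A.3 proves the proposition and (7).

### 4.2 Only fixed continuous filters recover

An *adaptive filter* assigns to each graph a function $\psi_G:\operatorname{spec}(L_G)\to\mathbb R$ and the kernel

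$$K(G)=\psi_G(L_G).$$

We require that $\psi_G$ be unchanged by relabeling nodes or multiplying all weights by a common factor. The latter operation does not change $L_G$. We also require *local boundedness*: for each $n$, the norms $\|K(G)\|_2$ are bounded over $n$-node graphs. No continuity is assumed, and $\psi_G$ may depend on both the eigenvalues and the eigenvectors.

This class contains hard truncation, with a common weight on any tied boundary eigenspace. It also contains soft cutoffs and the normalized-Laplacian kernel channels of SPE (Huang et al., 2024).

Define the weak-bridge defect and the distance from fixed continuous filters by

$$\omega(K)=\sup_{G,H,a,b}\ \limsup_{\varepsilon\to0^+}\big\|K(G)-R_GK(J_\varepsilon)R_G^\top\big\|_2,$$

$$\operatorname{dist}(K)=\inf_{f\in C[0,2]}\ \sup_G\|K(G)-f(L_G)\|_2 .$$

Norms are equivalent on each fixed graph. Hence $K$ is WBES at the encoding level for all graph pairs exactly when $\omega(K)=0$.

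**Theorem 5 (Classification with optimal constants)** *Every adaptive filter satisfies*

$$\tfrac13\operatorname{dist}(K)\ \le\ \omega(K)\ \le\ 2\operatorname{dist}(K). \tag{8}$$

*Each inequality is an equality for some filter with $0<\omega(K)<\infty$. Moreover, $K$ is WBES if and only if there is one continuous $f:[0,2]\to\mathbb R$ such that $K(G)=f(L_G)$ for every $G$.*

**Proof sketch.** Suppose two graphs share an eigenvalue. Rescaling one of them makes $\tau_+=\tau_-=1/2$. Both sides of the bridge then receive the same average of two filter values, so their original values differ by at most $2\omega$. Other bridges move a given eigenvalue to any nearby position while keeping its eigenvector almost entirely on the old graph. This changes the filter value by at most $\omega$, up to an arbitrarily small error. A partition of unity turns the combined bound $3\omega$ into a continuous approximation. Appendices A.4 and A.5 give the proof and the extremal filters.

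### 4.3 Consequences for encoder design

**Corollary 6 (No sublinear budget recovers)** *Let $K$ be an adaptive filter with $\operatorname{rank}K(P_n)=o(n)$, where $P_n$ is the unweighted $n$-node path. Then*

$$\omega(K)\ge\tfrac13\sup_G\|K(G)\|_2 .$$

Including the zero mode, tapering the retained modes, learning the selection, or letting the budget grow sublinearly therefore cannot restore WBES.

Theorem 5 also restricts full-spectrum encoders. Every fixed matrix function is consistent under disjoint unions (Anonymous, 2026), but a bounded one is WBES only if it is continuous. For example, a fixed eigenvalue threshold in $(0,2)$ fails, and so does the heat kernel with its zero mode removed.

## 5 RELATED WORK

**Graph extension.** The closest work is Anonymous (2026), which introduced WBES, the discrepancy (1), the budget-competition mechanism, and the limit (2). Bhattacharya (2021) bounds from above the movement of the Laplacian null space when components are connected. Beckermann et al. (2021) approximate changes of matrix functions under low-rank updates. Theorem 1 instead bounds a change from below, with no restriction on the rank or size of the update. The persistence of eigenvectors that vanish at modified nodes is a classical idea (Merris, 1998), and Bueno et al. (2026) study preserved eigenspaces under edge-weight addition.

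**Low-energy vectors and eigenspaces.** The two estimates behind (3) have standard origins. Bounding high-frequency mass by a Rayleigh quotient is the device used in the structure theorem of Peng et al. (2017). The residual estimate is the $\sin\Theta$ argument of Davis & Kahan (1970). Our contribution is to turn them into sharp eigenvalue bounds for the old-node discrepancy, accounting for changed degrees and the discarded zero mode. Proposition 4 is degenerate perturbation theory (Kato, 1995), which Anonymous (2026) applies at $\lambda=0$.

**Stable filters and encodings.** Stability and transferability of sufficiently regular fixed filters are well established (Levie et al., 2021), and the sufficiency half of Theorem 5 is elementary. Work on positional encodings addresses basis invariance (Lim et al., 2023), perturbation stability (Huang et al., 2024), and the expressivity of truncation (Flora et al., 2026). We know of no earlier necessity theorem for weak-bridge recovery, and of no earlier version of (8).

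## 6 CONCLUSION

Non-recovery of the truncated projector extends to arbitrary cuts and weights, with a sharp lower bound that needs no gap hypothesis. Among adaptive filters, the fixed continuous matrix functions are the only ones that recover, and the weak-bridge defect measures the distance from them up to optimal constants.

The two results have different scopes. Theorem 1 holds for each individual extension, whereas Theorem 5 concerns the worst case over weighted graph pairs. Both are statements about encoding kernels. They do not imply that a particular trained predictor responds to the discrepancy.

## REFERENCES

Anonymous. When irrelevant graph growth changes old-node predictions: Graph extension consistency for spectral positional encodings. Submission to ICLR 2027, 2026.

Bernhard Beckermann, Alice Cortinovis, Daniel Kressner, and Marcel Schweitzer. Low-rank updates of matrix functions II: Rational Krylov methods. *SIAM Journal on Numerical Analysis*, 2021. arXiv:2008.11501.

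Subhrajit Bhattacharya. On some bounds on the perturbation of invariant subspaces of normal matrices with application to a graph connection problem. arXiv:2103.09413, 2021.

Maribel Bueno, Susana Furtado, and Javier Pérez. Eigenspaces of preserved graph Laplacian eigenvalues under positive edge-weight addition. arXiv:2610.14310, 2026.

Chandler Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1), 1970.

James Flora, Mitchell Black, Weng-Keen Wong, and Amir Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.

Yinan Huang, William Lu, Joshua Robinson, Yu Yang, Muhan Zhang, Stefanie Jegelka, and Pan Li. On the stability of expressive positional encodings for graphs. In *ICLR*, 2024.

Tosio Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1995.

Ron Levie, Wei Huang, Lorenzo Bucci, Michael Bronstein, and Gitta Kutyniok. Transferability of spectral graph convolutional neural networks. *Journal of Machine Learning Research*, 22, 2021.

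Derek Lim, Joshua Robinson, Lingxiao Zhao, Tess Smidt, Suvrit Sra, Haggai Maron, and Stefanie Jegelka. Sign and basis invariant networks for spectral graph representation learning. In *ICLR*, 2023.

Russell Merris. Laplacian graph eigenvectors. *Linear Algebra and its Applications*, 278, 1998.

Richard Peng, He Sun, and Luca Zanetti. Partitioning well-clustered graphs: Spectral clustering works! *SIAM Journal on Computing*, 46(2), 2017.

# A PROOFS AND EXTREMAL EXAMPLES

### A.1 Proof of non-recovery at every coupling

Write

$$\Pi=\Pi_k^+(J),\qquad P=R_G^\top\Pi_k^+(G)R_G,\qquad q=R_G^\top q_G,\qquad F=I-\Pi-q_Jq_J^\top .$$

For any tie-breaking, $F$ is a projector commuting with $L_J$, and $L_J\succeq\theta F$. Also, $P$ annihilates $q$ and every vector supported on $W$.

**Energy of the old zero mode.** For $x\in V$, let $d_x$ be its degree in $G$ and $c_x$ its total edge weight to $W$. Put $y_x=(1+c_x/d_x)^{-1/2}$. Then $0\le1-y_x\le c_x/(2d_x)$ and $1-y_xy_z\le(1-y_x)+(1-y_z)$. Hence

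$$q^\top L_Jq=\frac1{v_G}\sum_{x,z\in V}(A_G)_{xz}(1-y_xy_z)\le\frac2{v_G}\sum_{x\in V}d_x(1-y_x)\le\varphi. \tag{9}$$

**A test space with little discarded mass.** Fix $j\le\ell$. Let $X$ have as its $j+1$ orthonormal columns the vector $q$ and the first $j$ eigenvectors of $L_J[W]$, extended by zero. We claim that

$$\|FX\|_2^2\le\sigma_j. \tag{10}$$

Write a vector in the range of $X$ as $x=tq+h$, with $h$ supported on $W$. The triangle inequality, (9), and Cauchy–Schwarz give

$$\sqrt\theta\,\|Fx\|\le\|L_J^{1/2}x\|\le|t|\sqrt\varphi+\sqrt{\nu_j}\,\|h\|\le\sqrt{\varphi+\nu_j}\,\|x\|.$$

This gives the first entry of (3).

For the second, note that $(L_G\oplus L_J[W])X=X\Lambda$, where $\Lambda=\operatorname{diag}(0,\nu_1,\dots,\nu_j)$. Therefore

$$\theta\|FX\|_2\le\|L_JFX\|_2=\|FL_JX\|_2\le\nu_j\|FX\|_2+\rho .$$

Rearranging when $\nu_j<\theta$ completes the proof of (10).

**Directions gained and directions lost.** The space $\mathcal S=\operatorname{ran}X\cap q_J^\perp$ has dimension at least $j$. Every $x\in\mathcal S$ satisfies $Px=0$ and, by (10), $x^\top\Pi x\ge(1-\sigma_j)\|x\|^2$. The min–max principle gives

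$$\lambda_j^\downarrow\big((I-P)\Pi(I-P)\big)\ge1-\sigma_j. \tag{11}$$

Write $\Pi=UU^\top$ and $P=YY^\top$, where $U$ and $Y$ each have $k$ orthonormal columns, and set $C=Y^\top U$. The matrix in (11) has the same nonzero eigenvalues as

$$U^\top(I-P)U=I_k-C^\top C,$$

and both matrices are positive semidefinite. Since $C$ is square, the latter has the same spectrum as

$$I_k-CC^\top=Y^\top(P-\Pi)Y=(R_GY)^\top\Gamma(R_GY).$$

The columns of $R_GY$ are orthonormal. Cauchy interlacing now gives $\lambda_j^\downarrow(\Gamma)\ge1-\sigma_j$.

**The negative direction.** By Cauchy–Schwarz, $\langle q_J,q\rangle^2\le\|R_Gq_J\|^2=1-\alpha_J$. By (9), $\|Fq\|^2\le\varphi/\theta$. Thus

$$-q_G^\top\Gamma q_G=q^\top\Pi q=1-\langle q_J,q\rangle^2-\|Fq\|^2\ge\alpha_J-\varphi/\theta.$$

This proves (4). Summing the squares of the positive and negative eigenvalues so obtained proves (5). ∎

**Proof of Corollary 2.** For (i), all degrees in $G$ and $H$ are positive, so $\|L_J-L_0\|_2=O(c)$. Weyl's inequality gives

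$$\theta=\beta_k+O(c),\qquad \nu_j=\mu_{j-1}(H)+O(c),$$

where $\mu_0(H)=0$. Also $\rho,\varphi=O(c)$ and $\alpha_J=\alpha+O(c)$. By the definition of $s$, we have $s+1\le\ell$. For $j\le s+1$, the second entry of (3) is $O(c^2)$. Substitution in (5) proves (i).

For (ii), testing $L_J[W]$ on $D_J[W]^{1/2}\mathbf 1$ gives $\nu_1\le c/(v_H+c)$. By (4), it remains to bound $\theta$ from below. It is the $(k+2)$th smallest eigenvalue of $L_J$, counting zero.

In the Rayleigh quotient $x^\top(D-A)x/x^\top Dx$, adding the cut does not decrease the numerator and multiplies the denominator by at most $1+\eta$. Hence $\theta\ge\beta_k/(1+\eta)$.

If $k>m$, put $\lambda=\beta_{k-m}$. An edge of weight $w$ changes $(1-\lambda)D-A$ by a $2\times2$ block with eigenvalues $-\lambda w$ and $(2-\lambda)w$. It therefore creates at most one additional negative eigenvalue. Since $L_0$ has at most $k-m+1$ eigenvalues below $\lambda$, Sylvester's law of inertia shows that $L_J$ has at most $k+1$. Hence $\theta\ge\beta_{k-m}$. ∎

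### A.2 Proof of sharpness

**Simultaneous equality.** For each $j\le k$, form a four-cycle from an old edge of weight $2/(1-t_j)-1$, a new edge of weight $2/t_j-1$, and two unit edges matching their endpoints. The old and new degrees are $2/(1-t_j)$ and $2/t_j$.

Splitting vectors by the reflection symmetry shows that this cycle has spectrum $\{0,\tfrac12,\tfrac32,2\}$. Its Dirichlet eigenvalues on the new edge are $t_j/2$ and $2-t_j/2$. Its unit zero mode restricts on the old edge to $\sqrt{t_j}\,g_j$, where $g_j$ is the unit constant vector on that edge.

Add one further old edge of weight $M$, with unit constant vector $g_0$. Connect the old edges to one another, and the new edges to one another, by edges of weight $\delta$. This defines connected graphs $G$ and $J$.

Let $\delta\to0$. Each graph tends to a union of $k+1$ components, so its bottom $k+1$ modes converge in span to the component zero modes. Thus $\theta\to1/2$, $\nu_j\to t_j/2$, and

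$$\Gamma\to\sum_{j=1}^k(1-t_j)g_jg_j^\top-q_Gq_G^\top+(R_Gq_J)(R_Gq_J)^\top,$$

with $q_G$ and $q_J$ evaluated at $\delta=0$. As $M\to\infty$, both $q_G$ and $R_Gq_J$ tend to $g_0$, and $\varphi\to0$. A diagonal sequence proves Proposition 3(i).

**Exact recovery beyond the threshold.** Let $H$ be a unit edge, attached by a bridge of weight $\varepsilon$. Then $\nu_1=1-(1+\varepsilon)^{-1/2}$. Choose $0<t<\nu_1$. Let $G$ consist of $k+1$ triangles sharing the bridge endpoint $a$. Give the edges at $a$ weight $Mt$ and the outer edges weight $M(1-t)$.

Delete the row and column of $a$ from $L_G$ or $L_J$. Each outer edge contributes eigenvalues $t$ and $2-t$, and the block on $W$ has eigenvalues larger than $t$. By interlacing, neither graph has a positive eigenvalue below $t$.

Let $x$ be an eigenvector of either Laplacian at $t$. Adding the equations at the two ends of an outer edge gives $x_a=0$. It follows that $x$ is constant on each outer edge and vanishes on $W$. The equation at $a$ says that these $k+1$ constants sum to zero. Conversely, every such vector is an eigenvector at $t$.

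The two graphs therefore have the same $k$-dimensional lowest positive eigenspace. Hence $\Delta_k=0$ and $\theta>t$. Taking $t$ close to $\nu_1$ and $M$ large gives $(\nu_1+\varphi)/\theta<1+\xi$. ∎

### A.3 Proof of mode splitting

Put $N=I-L_0$ and $B=(d_ad_b)^{-1/2}(e_ae_b^\top+e_be_a^\top)$. Let $S_\varepsilon$ be diagonal, with entries $(1+\varepsilon/d_a)^{-1/2}$ at $a$, $(1+\varepsilon/d_b)^{-1/2}$ at $b$, and $1$ elsewhere. Then

$$L_\varepsilon=I-S_\varepsilon(N+\varepsilon B)S_\varepsilon .$$

For $x\in\mathcal N_\lambda$ we have $S_\varepsilon x=x$, $Bx=0$, and $Nx=(1-\lambda)x$. Hence $L_\varepsilon x=\lambda x$, and $\mathcal N_\lambda^\perp$ is invariant for every $\varepsilon$. Within $\mathcal N_\lambda^\perp$, the $\lambda$-eigenspace of $L_0$ is spanned by those of $u_G,u_H$ that are defined.

We apply Rellich's theorem on $\mathcal N_\lambda^\perp$ (Kato, 1995, Chapter II, §6). It states that a symmetric matrix family, analytic in one real parameter, locally has analytic eigenvalues and an analytic orthonormal eigenbasis. This proves (a).

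Differentiating the eigenvalue equation at zero shows that the branches starting at $\lambda$ diagonalize the compression of $L_0'$ to that eigenspace. Their slopes are its eigenvalues. Here

$$L_0'=\tfrac12(ZN+NZ)-B,\qquad Z=e_ae_a^\top/d_a+e_be_b^\top/d_b.$$

In case (b), the compression in the basis $(u_G,u_H)$ is

$$\begin{pmatrix}(1-\lambda)p_G&-\sqrt{p_Gp_H}\\-\sqrt{p_Gp_H}&(1-\lambda)p_H\end{pmatrix}.$$

Diagonalizing it gives (6). Its determinant is $-\lambda(2-\lambda)p_Gp_H$, so $\kappa_-<0<\kappa_+$ for $0<\lambda<2$. At $\lambda=0$ and $\lambda=2$, the required signs follow from the trace. ∎

**The limit at a tie.** Under the hypotheses of (7), exactly $k-2$ positive eigenvalues of $L_0$ lie below $\lambda$. Of these, $r=k-2-s$ belong to $G$. For small $\varepsilon$, the encoder selects the bridge mode, the $k-2$ modes tending to these eigenvalues, and the mode at $\lambda_-(\varepsilon)$. Thus

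$$\Gamma\to\big(\Pi_k^+(G)-\Pi_{r+1}^+(G)\big)+(1-\tau_-)u_Gu_G^\top-\alpha q_Gq_G^\top .$$

The three terms have orthogonal ranges. The first is a projector of rank $s+1$, and $1-\tau_-=\tau_+$. This proves (7).

### A.4 Proof of the classification

For continuous $f$, uniform polynomial approximation gives $f(L_\varepsilon)\to f(L_G)\oplus f(L_H)$. Thus fixed continuous filters are WBES. Comparing $K$ with such a filter on both $G$ and $J_\varepsilon$ gives $\omega(K)\le2\operatorname{dist}(K)$.

For the other inequality, assume $\omega=\omega(K)<\infty$ and write $\psi_\varepsilon=\psi_{J_\varepsilon}$. In case (b) of Proposition 4, expand $u_G^\top K(J_\varepsilon)u_G$ in the eigenbasis of Appendix A.3. All modes other than the two splitting modes are asymptotically orthogonal to $u_G$. Their total contribution is $o(1)$ by local boundedness. Since $u_G^\top K(G)u_G=\psi_G(\lambda)$,

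$$\big|\psi_G(\lambda)-\tau_+\psi_\varepsilon(\lambda_+(\varepsilon))-\tau_-\psi_\varepsilon(\lambda_-(\varepsilon))\big|\le\omega+o(1). \tag{12}$$

In case (a), let $\lambda(\varepsilon)$ be the eigenvalue of the single mode. The same argument gives

$$\big|\psi_G(\lambda)-\psi_\varepsilon(\lambda(\varepsilon))\big|\le\omega+o(1). \tag{13}$$

**Step 1: equal eigenvalues.** Suppose $G$ and $H$ share the eigenvalue $\lambda$. Take disjoint copies and choose endpoints with $p_G,p_H>0$. Multiplying all weights of $H$ by $t$ leaves $L_H$ and $\psi_H$ unchanged and divides $p_H$ by $t$. We may therefore assume $p_G=p_H$, so that $\tau_\pm=1/2$.

The graph $J_\varepsilon$ is a weak-bridge extension of both $G$ and $H$. Applying (12) on each side compares $\psi_G(\lambda)$ and $\psi_H(\lambda)$ with the same average. Hence

$$|\psi_G(\lambda)-\psi_H(\lambda)|\le2\omega. \tag{14}$$

**Step 2: nearby eigenvalues.** Fix $G$, an eigenvalue $\lambda$ of $L_G$, and $\xi>0$. We show that every $\mu\in[0,2]\setminus\{\lambda\}$ sufficiently close to $\lambda$ is an eigenvalue of some graph $J$ with

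$$|\psi_J(\mu)-\psi_G(\lambda)|\le\omega+\xi. \tag{15}$$

Choose $a$ with $p_G>0$.

*The case $\lambda\ne1$.* Let $H$ be a rescaled copy of $G$, with $b$ the copy of $a$. Let $M$ bound the filter values on all graphs with $2n_G$ nodes. This bound does not depend on the rescaling. By (6), $\tau_+$ tends to $1$ in one of the limits $p_H/p_G\to0$ and $p_H/p_G\to\infty$, and it tends to $0$ in the other.

If $\lambda<2$, fix a rescaling with $2M\tau_-\le\xi/2$. Then (12) gives

$$|\psi_G(\lambda)-\psi_\varepsilon(\lambda_+(\varepsilon))|\le\omega+2M\tau_-+o(1)\le\omega+\xi$$

for all small $\varepsilon$. Since $\kappa_+>0$, the values $\lambda_+(\varepsilon)$ cover an interval immediately to the right of $\lambda$. If $\lambda>0$, fix instead a rescaling with $2M\tau_+\le\xi/2$. Since $\kappa_-<0$, the branch $\lambda_-(\varepsilon)$ gives (15) on the left.

*The case $\lambda=1$.* Here (6) always gives $\tau_\pm=1/2$, so we use a different graph $H$. Take the unweighted cycle $C_3$ or $C_5$. Its adjacency matrix is invertible, so $p_H=0$ and (13) applies. The number $h=(A_H^{-1})_{bb}$ equals $-1/2$ for $C_3$ and $1/2$ for $C_5$.

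By taking a Schur complement, $A_{J_\varepsilon}$ is congruent to

$$(A_G-\varepsilon^2h\,e_ae_a^\top)\oplus A_H .$$

Since $p_G>0$, there is $x\in\ker A_G$ with $x_a=1$. Write $y=y'+y_ax$, where $y'_a=0$. The quadratic form of the first block becomes $y'^\top A_Gy'-\varepsilon^2hy_a^2$. Thus the bridge replaces one zero in the inertia of $A_G\oplus A_H$ by the sign of $-h$.

The matrix $I-L_\varepsilon$ is congruent to $A_{J_\varepsilon}$. For small $\varepsilon$, eigenvalues of $L_\varepsilon$ that do not tend to $1$ stay on their original side of $1$, and the modes in $\mathcal N_1$ stay at $1$. Therefore $\lambda(\varepsilon)-1$ is nonzero and has the sign of $h$. By continuity, the two cycles together cover a punctured neighborhood of $1$. Now (13) proves (15).

**Step 3: a continuous approximation.** Combining (14) and (15) gives the following statement. For every $G$, every $\lambda\in\operatorname{spec}(L_G)$, and every $\xi>0$, there is a relatively open neighborhood $U\subseteq[0,2]$ of $\lambda$ such that

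$$|\psi_{G'}(\mu)-\psi_G(\lambda)|\le3\omega+\xi\qquad\text{for all }G'\text{ and all }\mu\in U\cap\operatorname{spec}(L_{G'}). \tag{16}$$

Every point of $[0,2]$ is an eigenvalue of some graph. Indeed, the four-node path with weights $1,w,1$ has spectrum $\{0,\frac w{1+w},\frac{2+w}{1+w},2\}$, and $P_3$ has eigenvalue $1$.

By compactness, finitely many neighborhoods $U_i$ from (16), associated with pairs $(G_i,\lambda_i)$, cover $[0,2]$. Take a continuous partition of unity $(\chi_i)$ subordinate to this cover, and set

$$f=\sum_i\psi_{G_i}(\lambda_i)\,\chi_i .$$

For any graph $G'$ and eigenvalue $\mu$ of $L_{G'}$, the number $f(\mu)$ is a convex combination of numbers within $3\omega+\xi$ of $\psi_{G'}(\mu)$. Hence $\|K(G')-f(L_{G'})\|_2\le3\omega+\xi$. Since $\xi$ was arbitrary, $\operatorname{dist}(K)\le3\omega$.

If $\omega=0$, then (14) shows that all the $\psi_G$ are restrictions of one function on $[0,2]$. By (16), that function is continuous. ∎

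**Proof of Corollary 6.** Assume $\omega<\infty$, and fix $G,\lambda,\xi$ and the neighborhood $U$ in (16). The eigenvalues of $P_n$ are $1-\cos(\pi j/(n-1))$ for $0\le j<n$. For large $n$, at least a fixed positive fraction of them lie in $U$. Since $K(P_n)$ has rank $o(n)$, its filter vanishes at one of them. Thus (16) gives $|\psi_G(\lambda)|\le3\omega+\xi$. Let $\xi\to0$ and take the supremum over $G$ and $\lambda$. ∎

### A.5 Filters attaining both constants

**The constant $2$.** Let $\psi_G\equiv1$ on two-node graphs and $\psi_G\equiv-1$ on all others. Then $\omega(K)=2$, and the choice $f=0$ gives $\operatorname{dist}(K)\le1$. By (8), $\operatorname{dist}(K)=1$.

**The constant $1/3$.** Let $\delta(G)\in(0,1]$ be the ratio of the smallest edge weight of $G$ to the largest. With $\operatorname{sgn}0=0$, define

$$\psi_G(\mu)=\operatorname{sgn}(\mu-1)\cdot\begin{cases}3,&\delta(G)=1,\\ 1,&\delta(G)<1\text{ and }|\mu-1|\le\sqrt{\delta(G)},\\ 2,&\text{otherwise.}\end{cases}$$

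This is an adaptive filter. Unweighted paths have eigenvalues approaching $1$ from both sides, with filter values $3$ and $-3$. Hence $\operatorname{dist}(K)\ge3$.

Along any fixed weak bridge, $\delta(J_\varepsilon)$ is a positive constant times $\varepsilon$ for small $\varepsilon$. An eigenvalue tending to $\lambda\ne1$ therefore eventually receives the value $2\operatorname{sgn}(\lambda-1)$. An eigenvalue tending to $1$ is within $O(\varepsilon)$ of $1$, so it eventually receives a value in $\{-1,0,1\}$. It follows that

$$R_GK(J_\varepsilon)R_G^\top=2\operatorname{sgn}(L_G-I)+Z_\varepsilon+o(1),$$

where $Z_\varepsilon=E_G(1)Z_\varepsilon E_G(1)$ and $\|Z_\varepsilon\|_2\le1$.

The symmetric matrix $K(G)-2\operatorname{sgn}(L_G-I)$ has norm at most $1$ and vanishes on the range of $E_G(1)$. It and $Z_\varepsilon$ act on orthogonal subspaces, so $\omega(K)\le1$. By (8), $\omega(K)=1$ and $\operatorname{dist}(K)=3$. This completes the proof of Theorem 5. ∎
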